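# The Limits of Locally Elastic Stability: Optimal Generalization Bounds from Index Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally elastic stability (Deng, He and Su, 2021) lets the effect of deleting a training example depend on that example and on the test point. We determine how much this information can improve on uniform stability in the setting that motivated the notion. The data fall into classes with frequencies $\pi$, a directed graph $G$ records which classes affect which with sensitivity $\gamma$, and all other effects are small. For every $G$ and $\pi$, the best possible generalization bound has order $\gamma\,(1+\mathrm{Cap}_\pi(G)\log(1/\delta))$, where $\mathrm{Cap}_\pi(G)$ is the weighted sum-capacity of *index coding* on $G$. This holds when $\delta$ is small enough, the uniform stability bound is not vacuous, and the sampling error is negligible. Our lower bound turns any index code into a deterministic learning algorithm with bounded loss. It follows that neither the average sensitivity nor its Frobenius norm, operator norm or spectral radius determines the optimal bound. We also prove that it is NP-hard to distinguish graphs that allow no improvement over uniform stability from graphs that allow the largest possible improvement.

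## 1 Introduction

A stability bound converts information about the sensitivity of an algorithm into a guarantee on its generalization gap $\Delta$. For uniform stability (Bousquet and Elisseeff, 2002), the best conversion is now known. Suppose the loss lies in $[0,M_l]$ and no one of the $m$ training examples changes it by more than $\gamma$. Then, with probability $1-\delta$,

$$\Delta\lesssim \gamma\log(1/\delta)+M_l\sqrt{\log(1/\delta)/m},\tag{1}$$

and this cannot be improved (Nguyen-Cung and Nguyen, 2026a,b; Dewasurendra, 2026).

Deng, He and Su (2021) observed that most pairs of examples interact far more weakly than the worst pair. Their *locally elastic stability* replaces $\gamma$ by a function $\beta_m(z',z)$ of the deleted example and the test point, and their bound depends on the average $\sup_{z'}\mathbb E_z\beta_m(z',z)$. In view of (1), any further gain must come from the term $\gamma\log(1/\delta)$. We ask how far this term can be reduced for a *given* function $\beta_m$.

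### 1.1 A Motivating Example

Locally elastic stability was motivated by experiments in which an image strongly affects images of the same or a related class and barely affects the rest (He and Su, 2020; Deng et al., 2021). Take $K$ equally likely classes, each affecting exactly half of the classes, itself included. Here are two such patterns.

- The classes form two equal groups, and each class affects its own group.
- The classes form two equal groups, and each class affects itself and all but one class of the *other* group.

The patterns have the same worst-case and average sensitivities. Yet the optimal bound has order $\gamma\log(1/\delta)$ for the first and $\gamma+\gamma\log(1/\delta)/K$ for the second (Example 4.1). A large gap requires many classes to overfit on the same rare event, and the second pattern prevents them from coordinating.

### 1.2 Our Contribution

Our first contribution is a lower bound for every class-level pattern (Theorem 3.1(i)). From any index code for the pattern, we construct a locally elastic algorithm whose gap has an exponential tail with scale proportional to the rate of the code.

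Our second contribution is a converse showing that no algorithm does worse (Theorem 3.1(ii)). Up to universal constants, locally elastic stability therefore multiplies the coefficient of $\log(1/\delta)$ in (1) by an index coding capacity. Neither direction needs a lower bound on $m$ or a Lipschitz condition on $\beta_m$.

Third, we bound the gap at every confidence level in terms of cliques (Theorem 3.2). We deduce that the optimal bound is NP-hard to approximate within a factor $c\log(1/\delta)$ (Theorem 5.1). Up to a constant, this is the factor obtained by ignoring the pattern and using (1).

### 1.3 Related Work

Feldman and Vondrák (2019) and Bousquet et al. (2020) proved (1) up to logarithmic factors, and Nguyen-Cung and Nguyen (2026a) removed them. We use the last result as a black box. Liu and Lu (2020) gave a matching lower bound at constant confidence. Dewasurendra (2026) and Nguyen-Cung and Nguyen (2026b) gave matching tails, which settle the case of the complete graph. Like Dewasurendra's algorithm, ours amplifies a pattern correlated with the training sample on a rare event. Our new task is to make these events coincide for classes that see different parts of the sample.

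For unequal sensitivities, Nguyen-Cung and Nguyen (2026b) bound the moments of doubly centered sums by the Frobenius norm of the sensitivity matrix. Their bound is optimal for every matrix at the second moment, with no range constraint on the summands. For bounded losses, Section 4 shows that this norm does not determine the answer.

Index coding is due to Birk and Kol (2006). The linear codes and the acyclic bound that we use come from Bar-Yossef et al. (2011). Its equivalence with the guessing games of Riis (2007) and with storage codes is known (Alon et al., 2008; Mazumdar, 2015; Arbabjolfaei and Kim, 2015). We know of no earlier connection between these problems and algorithmic stability.

## 2 Class-Level Locally Elastic Stability

Let $S=(z_1,\dots,z_m)$, with $m\ge2$, be drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal Z$, and let $S^{-i}$ omit $z_i$. A deterministic algorithm returns $\mathcal A_S$, and its gap is

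$$\Delta=\mathbb E_z\,l(\mathcal A_S,z)-\frac1m\sum_{i=1}^m l(\mathcal A_S,z_i).$$

All maps are measurable. The letters $c,C$ denote positive universal constants whose values may change between occurrences.

**Definition 2.1** (Deng et al., 2021). An algorithm has locally elastic stability $\beta_m$ at sample size $m$ if $|l(\mathcal A_S,z)-l(\mathcal A_{S^{-i}},z)|\le\beta_m(z_i,z)$ for all $S\in\mathcal Z^m$, all $i$ and all $z$.

### 2.1 Sensitivity Graphs

Each example has a class $\mathrm{cl}(z)\in[K]$, and class $a$ has probability $\pi_a>0$. Let $G$ be a loopless directed graph on $[K]$, where an arc $b\to a$ means that class $b$ affects class $a$. Write $N(a)=\{b:b\to a\}$ and $N[a]=N(a)\cup\{a\}$.

**Definition 2.2.** Let $\gamma>0$ and $0\le\epsilon\le\gamma$. An algorithm is *$(G,\gamma,\epsilon)$-elastic* if it has locally elastic stability

$$\beta_m(z',z)=\begin{cases}\gamma,&\mathrm{cl}(z')\in N[\mathrm{cl}(z)],\\ \epsilon,&\text{otherwise.}\end{cases}$$

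**Definition 2.3** (Optimal bound). Given $G,\pi,\gamma,\epsilon,M_l$, let $B_{m,\delta}$ be the infimum of all $t$ such that $\mathbb P(\Delta>t)\le\delta$ for every distribution with class frequencies $\pi$, every loss with values in $[0,M_l]$, and every $(G,\gamma,\epsilon)$-elastic algorithm.

Thus $B_{m,\delta}$ is the best bound that any theorem can deduce from these data.

### 2.2 Connection with Index Coding

A sender holds messages $x_1,\dots,x_K$, with $x_a\in[q_a]$. Receiver $a$ knows $x_{N(a)}$ and wants $x_a$. An *index code of sizes $(q_1,\dots,q_K;Q)$* is a map $\phi:\prod_a[q_a]\to[Q]$ such that $x_a$ is a function of $(\phi(x),x_{N(a)})$ for every $a$. For $Q\ge2$, its rates are $R_a=\log q_a/\log Q$. The *weighted sum-capacity* is

$$\mathrm{Cap}_\pi(G)=\sup_{\text{index codes}}\ \sum_a\pi_aR_a .$$

Call $J\subseteq[K]$ a *clique* if $J\subseteq N[a]$ for all $a\in J$. Define

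$$\omega_\pi(G)=\max_{J\text{ clique}}\sum_{a\in J}\pi_a,\qquad \deg_\pi(G)=\max_b\sum_{a:\,b\in N[a]}\pi_a .$$

When $\epsilon=0$, the parameter $\sup_{z'}\mathbb E_z\beta_m(z',z)$ of Deng et al. equals $\gamma\deg_\pi(G)$. We drop $\pi$ and $G$ from the notation when they are clear. The following facts are standard, and Appendix A.4 includes their proof.

**Proposition 2.1.** If $I\subseteq[K]$ contains no directed cycle, every index code satisfies $\sum_{a\in I}R_a\le1$. Moreover, $1/K\le\omega\le\mathrm{Cap}\le\deg\le1$.

## 3 Generalization Bounds

**Assumptions.** Throughout, $p=\log(1/\delta)\ge2$ and $\gamma p\le M_l$. Up to constants, the second condition says that the stability term in (1) is not vacuous. The sampling error and the background sensitivity enter through

$$\mathcal E_m=\min_{n\in[m]}\Big(M_l\sqrt{K/n}+\epsilon\sqrt n\Big).$$

If $\epsilon\le M_l/m$, then $\mathcal E_m\le2M_l\sqrt{K/m}$. For fixed $0<\epsilon\le M_l$ and large $m$, we have $\mathcal E_m\le3K^{1/4}\sqrt{\epsilon M_l}$.

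**Theorem 3.1.** For every $G$ there is a number $p_0(G)$ such that the following hold for all $\pi$, $\epsilon$ and $m$.

(i) If $p\ge p_0(G)$, then
$$B_{m,\delta}\ge c\,\gamma\big(1+\mathrm{Cap}_\pi(G)\,p\big).$$

(ii) For every $p\ge2$,
$$B_{m,\delta}\le C\,\gamma\big(1+\mathrm{Cap}_\pi(G)\,p\big)+C\,\mathcal E_m\sqrt p .$$

The constants $c,C$ do not depend on the graph or the number of classes. The two bounds match whenever $\mathcal E_m\sqrt p\le\gamma(1+\mathrm{Cap}\cdot p)$. For $\epsilon=0$, this includes the whole range $M_l\sqrt{Kp/m}\le\gamma\le M_l/p$.

The threshold $p_0(G)$ reflects the length of a good code. Lemma A.1 gives an explicit lower bound for any particular code. The next result needs no threshold.

**Theorem 3.2.** For all $G,\pi,\epsilon,m$ and every $p\ge2$,

$$c\,\gamma(1+\omega p)\ \le\ B_{m,\delta}\ \le\ 2\gamma+C\,\frac{\gamma\sqrt\omega+\mathcal E_m}{\sqrt\delta}.$$

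**Remark 3.1** (Idea of the construction). Each class selects a sign pattern $h_a$ correlated with its training labels. One deletion may change $h_a$, so a stable algorithm cannot simply output a large multiple of it. We give each pattern one of $q_a$ random colors and let class $a$ guess the color of $h_a$ from the colors selected in $N(a)$. Changing $D$ examples produces about $e^{O(D)}$ competing selections, and each agrees with its guess with probability $1/q_a$. A correct guess therefore singles out $h_a$ within a radius of order $\log q_a$. This permits an output of size $\gamma\log q_a$. An index code makes all guesses correct at once with probability at least $1/Q$.

**Remark 3.2** (Scaling in the sample size). Deng et al. also assume that $\beta_n=\beta/n$ at every sample size $n$, with $\beta$ bounded and Lipschitz. Our examples can meet this requirement. Multiply the predictor of Lemma A.1 by $\min\{1,m/n\}$ on samples of size $n$. Nothing changes at size $m$, and one may take

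$$\beta(z',z)=m\gamma\,\mathbf 1\{\mathrm{cl}(z')\in N[\mathrm{cl}(z)]\}+M_l/2.$$

This function is Lipschitz because our $\mathcal Z$ is finite.

## 4 Comparisons with Other Measures of Sensitivity

In this section $\epsilon=0$, and $m$ is large enough that $\mathcal E_m\sqrt p\le\gamma$.

### 4.1 Uniform Stability

For the complete graph, $\mathrm{Cap}=\omega=1$, and we recover the order $\gamma p$ of (1). For every graph, our theorems give $c\gamma\le B_{m,\delta}\le C\gamma p$. Hence the pattern can save a factor of order at most $\log(1/\delta)$, however small the average sensitivity is.

### 4.2 Average Sensitivity and Matrix Norms

The leading stability term of Deng et al. has order $\gamma\deg\cdot\sqrt{mp}$. Theorem 3.1 replaces it by $\gamma+\gamma\,\mathrm{Cap}\cdot p$, at the price of a factor $\sqrt K$ in the sampling term. The capacity can be much smaller than the degree.

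**Example 4.1** (Equal norms, different tails). Let $K\ge4$ be even and let $\pi$ be uniform. Let $G_1$ consist of two disjoint cliques of size $K/2$. Let $G_2$ be the complete bipartite graph with sides of size $K/2$, minus a perfect matching. Each edge stands for two opposite arcs.

Both kernels $\beta_m$ are symmetric, with diagonal $\gamma$ and all row averages $\gamma/2$. As operators on $L^2(\mathcal D)$, both have Hilbert–Schmidt (Frobenius) norm $\gamma/\sqrt2$, and both have operator norm and spectral radius $\gamma/2$.

Proposition 2.1 gives $\mathrm{Cap}(G_1)=\omega(G_1)=1/2$. Applied to the two sides of $G_2$, it gives $\mathrm{Cap}(G_2)=\omega(G_2)=2/K$. By Theorems 3.1(ii) and 3.2, for every $p\ge2$,

$$B_{m,\delta}(G_1)\asymp\gamma p,\qquad B_{m,\delta}(G_2)\asymp\gamma(1+p/K).$$

For $p\le K$, these are the two extremes of Section 4.1.

### 4.3 Cliques

Example 4.1 might suggest that classes can overfit together only inside a clique. This is false by almost the largest possible margin.

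**Example 4.2** (Small cliques, heavy tail). Let $K=2^k$ with $k\ge1$, and let $\pi$ be uniform. Choose $v_1,\dots,v_K\in\mathbb F_2^{4k+1}$ with $\langle v_a,v_a\rangle=1$, and join $a\ne b$ when $\langle v_a,v_b\rangle=1$. For binary messages, $\phi(x)=\sum_bx_bv_b$ is an index code, because

$$\langle v_a,\phi(x)\rangle=x_a+\sum_{b\in N(a)}x_b .$$

Thus $\mathrm{Cap}\ge1/(4k+1)$. Appendix A.4 shows that the vectors can be chosen so that $\omega\le15k/K$, and that

$$B_{m,\delta}\ge c\gamma\,(1+p/k^2)\qquad\text{for every }p\ge2 .$$

At $p=K/k$, the clique expression $\gamma(1+\omega p)$ is $O(\gamma)$, whereas the optimal bound is at least $c\gamma K/k^3$.

## 5 Locally Elastic Stability and Computational Hardness

One might still hope that some other efficiently computable function of the sensitivities gives a nearly optimal bound. We rule this out using a consequence of the 2-to-2 Games Theorem (Khot et al., 2017, 2018; see also Dinur et al., 2018; Barak et al., 2019):

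> For every fixed sufficiently small $\eta>0$, given a graph with vertex weights summing to one, it is NP-hard to distinguish whether its heaviest independent set has weight at least $1-1/\sqrt2-\eta$ or at most $\eta$.

**Theorem 5.1.** There are universal constants $c_1,C_1,\delta_0>0$ with the following property. Fix a rational $0<\delta\le\delta_0$, and set $M_l=1$, $\gamma=1/\lceil p\rceil$ and $\epsilon=0$. Given $(G,\pi)$, with $m=\lceil K/(\gamma^2\delta)\rceil$, it is NP-hard to distinguish between

$$B_{m,\delta}\ge c_1\gamma\log(1/\delta)\qquad\text{and}\qquad B_{m,\delta}\le C_1\gamma .$$

*Proof.* Take $\eta\le\min\{\delta,0.04\}$. Let $G$ be the complement of the given graph and let $\pi$ be its weights, after deleting vertices of weight zero. Then either $\omega\ge1/4$ or $\omega\le\delta$. Also $\mathcal E_m\le\gamma\sqrt\delta$. Theorem 3.2 gives the first conclusion in the first case and the second conclusion in the second. Choose $\delta_0$ so that $c_1\log(1/\delta_0)>2C_1$. ∎

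On these instances, (1) gives the bound $O(\gamma p)$. So, unless P = NP, every valid polynomial-time bound is no better than uniform stability, up to a constant, on some instance whose optimal bound is $O(\gamma)$.

## 6 Conclusion and Future Work

For class-level sensitivity graphs, the gain of locally elastic stability over uniform stability at high confidence is an index coding capacity, up to universal constants. At fixed confidence, the gain is NP-hard to approximate.

Three questions remain open. We treat two sensitivity levels, and the answer for an arbitrary matrix of class-level sensitivities is unknown. Our bounds need not match when $\mathcal E_m\sqrt p$ dominates or when $p<p_0(G)$. Finally, our algorithms are designed to overfit, so they limit what stability alone can prove. Particular algorithms such as SGD may admit better bounds.

# Appendix

## A Technical Details

We state two key lemmas, deduce the theorems from them, and then prove the lemmas. Write $d_a=|N(a)|$.

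**Lemma A.1** (From codes to algorithms). Let $G$ have an index code of sizes $(q_1,\dots,q_K;Q)$ with $Q\ge1$. Let $D_1,\dots,D_K$ be nonnegative integers, not all zero, such that for each $a$,

$$D_a\le1\qquad\text{or}\qquad q_a\ge8\binom{D_a+d_a}{d_a}e^{2D_a}.\tag{2}$$

Put $\bar D=\sum_a\pi_aD_a$ and $D_*=\max_aD_a$, and assume $\gamma D_*\le M_l$. Then for every $m$ there are a finite learning problem with class frequencies $\pi$ and loss in $[0,M_l]$, and a deterministic symmetric algorithm that is $(G,\gamma,0)$-elastic at all sample sizes, such that

$$\mathbb P_{S\sim\mathcal D^m}\Big(\Delta>\frac{\gamma\bar D}{8}\Big)\ge\frac{\bar D}{4QD_*}.$$

**Lemma A.2** (Combining local tail bounds). Let $X_1,\dots,X_K$ be independent, and write $X_{-a}=(X_b)_{b\ne a}$. For each $a$, let $T_a$ be a bounded function of $X_{N[a]}$ with $\mathbb E[e^{T_a}\mid X_{-a}]\le1$. Then

$$\mathbb E\exp\Big(\frac1{\mathrm{Cap}_\pi(G)}\sum_a\pi_aT_a\Big)\le1.$$

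### A.1 Proofs of Theorems 3.1 and 3.2

**A baseline.** A $(G,\gamma,0)$-elastic algorithm is also $(G,\gamma,\epsilon)$-elastic. Lemma A.1 with $q_a=Q=D_a=1$ gives $\mathbb P(\Delta>\gamma/8)\ge1/4>\delta$. Hence

$$B_{m,\delta}\ge\gamma/8.\tag{3}$$

**Proof of Theorem 3.1(i).** By Proposition 2.1, all rate vectors lie in $[0,1]^K$. Fix finitely many codes whose rate vectors approximate every other rate vector within $1/(4K)$ in the maximum norm. This family depends only on $G$. Since $\mathrm{Cap}\ge1/K$, for each $\pi$ some member satisfies $\sum_a\pi_aR_a\ge\mathrm{Cap}/2$.

Use $r=\lfloor p/(2\log Q)\rfloor$ copies of that code in parallel. The resulting sizes are $q_a^r$ and $Q^r\le e^{p/2}$. Set

$$D_a=\max\Big\{0,\Big\lfloor\frac{r\log q_a-K-2}{3}\Big\rfloor\Big\}.$$

Condition (2) holds because $8\binom{D_a+d_a}{d_a}e^{2D_a}\le e^{K+2+3D_a}$. We have $D_*\le p/6$. Once $p$ exceeds a number depending only on $G$, we also have

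$$\bar D\ge\frac{\mathrm{Cap}}6\Big(\frac p2-\log Q\Big)-\frac{K+5}3\ge\frac{\mathrm{Cap}\cdot p}{13}.$$

Lemma A.1 now gives $\Delta>\gamma\,\mathrm{Cap}\cdot p/104$ with probability at least $e^{-p/2}/(9K)$. This exceeds $\delta$ when $p>2\log(9K)$. Combining with (3) proves the claim. ∎

**Proof of the lower bound in Theorem 3.2.** By (3), we may assume $\omega p>20$. Merge a heaviest clique into one class, and merge the other classes, if any, into a second. Apply Lemma A.1 to these merged classes with no arcs, taking

$$D_1=\lfloor p/4\rfloor\ge p/5,\qquad q_1=Q=\lceil8e^{2D_1}\rceil,\qquad D_2=0,\qquad q_2=1.$$

Then $\Delta>\gamma\omega p/40$ with probability at least $\omega e^{-p/2}/36>e^{-p}$.

To restore the original classes, attach to each example a label drawn from $\pi$ conditioned on its merged class, and let the algorithm ignore this label. The loss on the clique depends only on examples in the clique. The loss elsewhere is constant, since $D_2=0$ in the construction of Appendix A.2. So the algorithm is $(G,\gamma,0)$-elastic. ∎

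**A reduction for the upper bounds.** We use Corollary 1 of Nguyen-Cung and Nguyen (2026a). It states that if an algorithm receives $n$ i.i.d. examples, has loss in $[0,M_l]$, and replacing one example changes its loss at any point by at most $\gamma'$, then its gap satisfies

$$\|\Delta\|_s\le33s\gamma'+M_l\sqrt{2s/n}\qquad\text{for all }s\ge2.\tag{4}$$

We also use the classical bound $\mathbb E\Delta\le\gamma'$, which follows by exchanging a training example with the test example.

Let $n$ attain the minimum in $\mathcal E_m$. For $I\subseteq[m]$ with $|I|=n$, put

$$\Delta^I=\mathbb E_zl(\mathcal A_S,z)-\frac1n\sum_{i\in I}l(\mathcal A_S,z_i).$$

The gap $\Delta$ is the average of the $\Delta^I$. By convexity, for all $t$ and $s\ge2$,

$$\|(\Delta-t)_+\|_s\le\max_I\|(\Delta^I-t)_+\|_s.\tag{5}$$

Fix $I$. Condition on the examples outside $I$ and on the classes of the examples in $I$. Let $X_a$ be the tuple of the $n_a$ examples of class $a$ in $I$. The $X_a$ are then independent, and each is an i.i.d. sample from the class-conditional law $\mathcal D_a$. For $n_a\ge1$, define

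$$\Delta_a=\mathbb E_{z\sim\mathcal D_a}l(\mathcal A_S,z)-\frac1{n_a}\sum_{z\in X_a}l(\mathcal A_S,z),\qquad\bar\Delta_a=\mathbb E[\Delta_a\mid X_{N[a]}].$$

Set both to zero if $n_a=0$. With $w_a=\min\{\pi_a,n_a/n\}$, the range of the loss gives

$$\Delta^I\le\sum_aw_a\bar\Delta_a+Y,\qquad Y=\sum_aw_a(\Delta_a-\bar\Delta_a)+M_l\sum_a(\pi_a-w_a).\tag{6}$$

Changing one entry of $X_b$, for $b\notin N[a]$, changes $\Delta_a$ by at most $4\epsilon$. McDiarmid's inequality therefore gives $\|\Delta_a-\bar\Delta_a\|_s\le C\epsilon\sqrt{sn}$.

The last sum in $Y$ is the total variation distance between $\pi$ and $(n_a/n)_a$. As a function of the random classes, it has mean at most $\sqrt{K/n}$ and bounded differences $1/n$. Hence, unconditionally,

$$\|Y\|_s\le C\,\mathcal E_m\sqrt s.\tag{7}$$

Return to the conditional law. Given $X_{-a}$, the variable $\Delta_a$ is the gap of an algorithm on $n_a$ examples with $\gamma'=2\gamma$. The variable $\bar\Delta_a$ averages it over blocks other than $X_a$. By (4) and Jensen's inequality, for $n_a\ge1$ and $s\ge2$,

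$$\mathbb E\big[|\bar\Delta_a|^s\mid X_{-a}\big]^{1/s}\le\psi_a(s):=66\gamma s+M_l\sqrt{2s/n_a},\qquad\mathbb E[\bar\Delta_a\mid X_{-a}]\le2\gamma.\tag{8}$$

The final estimates on $\sum_aw_a\bar\Delta_a$ below are uniform in the conditioning, so they also hold unconditionally.

**Proof of Theorem 3.1(ii).** Let $\Lambda_a$ be the least $s\ge2$ with $\bar\Delta_a\le e\,\psi_a(s)$, and let $\Lambda_a=2$ if $n_a=0$. This is a bounded function of $X_{N[a]}$. By (8) and Markov's inequality, $\mathbb P(\Lambda_a>s\mid X_{-a})\le e^{-s}$ for $s\ge2$. Therefore

$$\mathbb E[e^{\Lambda_a/2}\mid X_{-a}]\le e+e^{-1}\le e^2 .$$

So Lemma A.2 applies to $T_a=\Lambda_a/2-2$. Convexity also gives $\mathbb E\exp(K^{-1}\sum_aT_a)\le1$. Any variable $V$ with $\mathbb Ee^V\le1$ has $\mathbb P(V>t)\le e^{-t}$, and hence $\|V_+\|_p\le p$. It follows that

$$\Big\|\sum_a\pi_a\Lambda_a\Big\|_p\le4+2\,\mathrm{Cap}\cdot p,\qquad\Big\|\sum_a\Lambda_a\Big\|_p\le4Kp.$$

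Using $w_a\le\pi_a$, $w_a\le n_a/n$ and Cauchy–Schwarz,

$$\sum_aw_a\bar\Delta_a\le66e\gamma\sum_a\pi_a\Lambda_a+eM_l\Big(\frac2n\sum_a\Lambda_a\Big)^{1/2}.$$

With (5)–(7), this gives $\|\Delta_+\|_p\le C\gamma(1+\mathrm{Cap}\cdot p)+C\mathcal E_m\sqrt p$. Finally, $\mathbb P(\Delta>e\|\Delta_+\|_p)\le e^{-p}=\delta$. ∎

**Proof of the upper bound in Theorem 3.2.** Put $W_a=\bar\Delta_a-\mathbb E[\bar\Delta_a\mid X_{-a}]$. Let $W_a=\sum_{J\subseteq[K]}W_{a,J}$ be its orthogonal Hoeffding decomposition with respect to $X_1,\dots,X_K$.

The variable $W_a$ depends only on $X_{N[a]}$ and has mean zero over $X_a$. So $W_{a,J}=0$ unless $a$ belongs to

$$A_J=\{a:\ a\in J\subseteq N[a]\}.$$

If $a,b\in A_J$, then $b\in J\subseteq N[a]$. Thus $A_J$ is a clique, and $\sum_{a\in A_J}w_a\le\omega$. By orthogonality, Cauchy–Schwarz and (8),

$$\mathbb E\Big(\sum_aw_aW_a\Big)^2=\sum_J\mathbb E\Big(\sum_{a\in A_J}w_aW_{a,J}\Big)^2\le\omega\sum_aw_a\,\mathbb EW_a^2\le C\omega\Big(\gamma^2+\frac{M_l^2K}n\Big).$$

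Also $\sum_aw_a\bar\Delta_a\le2\gamma+\sum_aw_aW_a$ by (8). Equations (5)–(7) give $\|(\Delta-2\gamma)_+\|_2\le C(\gamma\sqrt\omega+\mathcal E_m)$. Markov's inequality applied to the square finishes the proof. ∎

### A.2 Proof of Lemma A.1

**A guessing strategy.** Fix the most frequent value of the encoder $\phi$. Let $g_a(x_{N(a)})\in[q_a]$ be what receiver $a$ decodes from that value, defined arbitrarily if the combination never occurs. For uniformly random $x$,

$$\mathbb P\big(x_a=g_a(x_{N(a)})\text{ for all }a\big)\ge1/Q.\tag{9}$$

**The learning problem.** Let $U=[200m]$. An example $z=(a,u,y)$ has independent coordinates: a class $a\sim\pi$, a uniform $u\in U$, and a uniform sign $y$. A predictor is a map $f:[K]\times U\to[-M_l/2,M_l/2]$, and the loss is

$$l(f,z)=|f(a,u)-yM_l/2|=M_l/2-yf(a,u).$$

Every predictor has risk $M_l/2$. If the algorithm outputs $f_S$, then

$$\Delta=\frac1m\sum_iy_if_S(a_i,u_i).\tag{10}$$

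We regard samples as finite multisets of any size, and write $S_a$ for the part of $S$ in class $a$. Let $|S\triangle S'|$ be the least number of insertions and deletions turning $S$ into $S'$. Define the pseudometric

$$\rho_a(S,S')=\sum_{b\in N[a]}|S_b\triangle S'_b|.$$

**Selecting a pattern.** We use the exponential mechanism (McSherry and Talwar, 2007), coupled across samples by an exponential race, as in Li and El Gamal (2018). For $h\in\{-1,1\}^U$, put $\sigma(h,S_a)=\sum_{(a,u,y)\in S_a}yh(u)$. Draw independent standard exponential variables $\xi_{a,h}$, and set

$$h_a(S)=\operatorname*{arg\,min}_h\ \xi_{a,h}\,e^{-\sigma(h,S_a)}.$$

There are countably many samples, so almost surely all minimizers are unique. We need two properties.

First, for fixed $S$, the law of $h_a(S)$ is proportional to $e^{\sigma(h,S_a)}$, which is a product measure. If $(a,u,y)$ is the only example with input $(a,u)$, then $\mathbb E_\xi[y\,h_a(S)(u)]=\tanh1$. For $S\sim\mathcal D^m$, the value $u_i$ is repeated with probability at most $1/200$. Therefore

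$$\mathbb E\big[y_i\,h_a(S)(u_i)\mid a_i=a\big]\ge\tanh1-\tfrac1{100}\ge\tfrac34.\tag{11}$$

Second, let $H_a(S,t)=\{h_a(S'):|S_a\triangle S_a'|\le t\}$. For every fixed $S$,

$$\mathbb E_\xi|H_a(S,t)|\le e^{2t}.\tag{12}$$

To see this, put $\lambda_h=e^{\sigma(h,S_a)}$ and $\theta_h=\xi_{a,h}/\lambda_h$. The $\theta_h$ are independent exponentials with rates $\lambda_h$. Their minimum $\theta_*$ has mean $1/\sum_h\lambda_h$. An insertion or deletion changes each score by at most one, so $h\in H_a(S,t)$ implies $\theta_h\le e^{2t}\theta_*$.

Given the minimizer and $\theta_*$, every other difference $\theta_h-\theta_*$ is exponential with rate $\lambda_h$. Each other $h$ therefore satisfies this inequality with probability at most $\lambda_h(e^{2t}-1)\theta_*$. Summing, taking expectations and adding the minimizer proves (12).

**The algorithm.** Independently of $\xi$, draw independent uniform colors $\chi_a(h)\in[q_a]$. Put $x_a(S)=\chi_a(h_a(S))$. We call a sample $S$

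- *$a$-correct* if $x_a(S)=g_a(x_{N(a)}(S))$;
- *$a$-safe* if it is $a$-correct and every $a$-correct $S'$ with $\rho_a(S,S')<D_a$ has $h_a(S')=h_a(S)$.

Safety is a form of the distance to instability of Dwork and Lei (2009), except that only correct samples count as competitors.

Let $\mathcal S_{a,h}$ be the set of $a$-safe samples $S$ with $h_a(S)=h$. Taking the distance to the empty set to be infinite, define

$$\tau_{a,h}(S)=\Big(\frac{D_a}2-\rho_a(S,\mathcal S_{a,h})\Big)_+,\qquad f_S(a,u)=\gamma\sum_h\tau_{a,h}(S)\,h(u).$$

**Stability.** For $h\ne h'$, the sets $\mathcal S_{a,h}$ and $\mathcal S_{a,h'}$ are at distance at least $D_a$. If $\tau_{a,h}(S)>0$ and $\tau_{a,h'}(S')>0$, the triangle inequality gives

$$\tau_{a,h}(S)+\tau_{a,h'}(S')\le\rho_a(S,S').\tag{13}$$

Taking $S'=S$ shows that at most one term of $f_S(a,\cdot)$ is nonzero. Hence $|f_S(a,u)|\le\gamma D_a/2\le M_l/2$. Moreover,

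$$|f_S(a,u)-f_{S'}(a,u)|\le\gamma\,\rho_a(S,S').$$

If the two predictors have nonzero terms with different patterns, this follows from (13). Otherwise it follows because each $\tau_{a,h}$ is 1-Lipschitz.

Deleting an example of class $b$ moves the sample by $\mathbf 1\{b\in N[a]\}$ in $\rho_a$. So for almost every $(\xi,\chi)$, the algorithm is $(G,\gamma,0)$-elastic at all sample sizes.

**Correct samples are usually safe.** Draw $S\sim\mathcal D^m$ independently of $(\xi,\chi)$. Let $\Omega$ be the event that $S$ is $a$-correct for all $a$. Given $(S,\xi)$, the vector $x(S)$ is uniform. Thus $\Omega$ is independent of $(S,\xi)$, and $\mathbb P(\Omega)\ge1/Q$ by (9). We claim that

$$\mathbb P(S\text{ is not }a\text{-safe}\mid S,\Omega)\le1/8.\tag{14}$$

If $D_a\le1$, every $a$-correct sample is $a$-safe. Otherwise, a failure on $\Omega$ yields integers $t_b\ge0$ with $\sum_{b\in N[a]}t_b=D_a$ and a tuple $(h'_b)\in\prod_{b\in N[a]}H_b(S,t_b)$ such that

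$$h'_a\ne h_a(S),\qquad\chi_a(h'_a)=g_a\big((\chi_b(h'_b))_{b\in N(a)}\big).$$

Condition on $S$, $\xi$, the color $\chi_a(h_a(S))$, and all colors of the other classes. These determine $\Omega$ and the candidate tuples. For $h'_a\ne h_a(S)$, the color $\chi_a(h'_a)$ is still uniform. Each such tuple therefore satisfies the equation with probability $1/q_a$.

There are $\binom{D_a+d_a}{d_a}$ choices of $(t_b)$. Given $S$, the sets $H_b(S,t_b)$ are independent across $b$, and conditioning on $\Omega$ does not change their joint law. By (12), each choice of $(t_b)$ contributes at most $e^{2D_a}$ tuples in expectation. The union bound and (2) prove (14).

**The gap.** If $S$ is $a$-safe, then $f_S(a,\cdot)=\frac12\gamma D_a\,h_a(S)$. In all cases, therefore,

$$y\,f_S(a,u)\ge\frac{\gamma D_a}2\Big(y\,h_a(S)(u)-2\cdot\mathbf 1\{S\text{ is not }a\text{-safe}\}\Big).$$

Since $\Omega$ is independent of $(S,\xi)$, equations (10), (11) and (14) give

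$$\mathbb E[\Delta\mid\Omega]\ge\sum_a\pi_a\frac{\gamma D_a}2\Big(\frac34-\frac14\Big)=\frac{\gamma\bar D}4.$$

Always $\Delta\le\gamma D_*/2$, so $\mathbb P(\Delta>\gamma\bar D/8\mid\Omega)\ge\bar D/(4D_*)$. Multiplying by $\mathbb P(\Omega)\ge1/Q$ gives the claimed probability on average over $(\xi,\chi)$. Fixing a value of $(\xi,\chi)$ that attains at least this average makes the algorithm deterministic. ∎

### A.3 Proof of Lemma A.2

We build an index code from the $T_a$ by random coding, followed by the usual covering by translates (see Mazumdar, 2015).

Let $\mu$ be the law of $(X_1,\dots,X_K)$. Put $V=\sum_a\pi_aT_a/\mathrm{Cap}$ and $d\nu=e^V d\mu/\mathbb E_\mu e^V$. Define

$$t_a=\mathbb E_\nu T_a,\qquad\kappa=\mathbb E_\nu\log\frac{d\nu}{d\mu}=\mathbb E_\nu V-\log\mathbb E_\mu e^V\ge0.$$

It suffices to prove $\sum_a\pi_at_a\le\mathrm{Cap}\cdot\kappa$. Indeed, this says $\mathbb E_\nu V\le\kappa$, which is equivalent to $\log\mathbb E_\mu e^V\le0$.

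**Local events.** Fix $\eta>0$ and take $n$ independent copies of the whole vector, with $n$ large. Let $\mathbf X_a$ collect the $n$ copies of $X_a$. Let $F_a$ be the event that the $n$ values of $T_a$ sum to at least $n(t_a-\eta)$. It depends only on $\mathbf X_{N[a]}$, and Markov's inequality gives

$$\mu^n(F_a\mid\mathbf X_{-a})\le e^{-n(t_a-\eta)}.\tag{15}$$

By the law of large numbers, with $\nu^n$-probability at least $1/2$, all the $F_a$ hold and $d\nu^n/d\mu^n\le e^{n(\kappa+\eta)}$. Hence

$$\mu^n\Big(\bigcap_aF_a\Big)\ge\tfrac12e^{-n(\kappa+\eta)}.\tag{16}$$

**A random codebook.** Put $q_a=\lceil e^{n(t_a-2\eta)}\rceil$. For each $a$ and each $x_a\in\mathbb Z_{q_a}$, draw an independent copy $\mathbf X_a(x_a)$ of $\mathbf X_a$ under $\mu^n$. Write $\mathbf X(x)=(\mathbf X_a(x_a))_a$. Let $\mathcal C$ consist of those $x\in\prod_a\mathbb Z_{q_a}$ for which:

1. $\mathbf X(x)\in\bigcap_aF_a$;
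2. for each $a$, no $x'$ differing from $x$ in exactly coordinate $a$ has $\mathbf X(x')\in F_a$.

Given $\mathbf X(x)$, inequality (15) shows that the second condition fails with probability at most

$$\sum_a(q_a-1)e^{-n(t_a-\eta)}\le Ke^{-n\eta}\le\tfrac12 .$$

By (16), we can fix a codebook for which $\mathcal C$ has density at least $\frac14e^{-n(\kappa+\eta)}$.

On $\mathcal C$, the coordinate $x_a$ is determined by $x_{N(a)}$. To see this, suppose $x,y\in\mathcal C$ agree on $N(a)$ and differ at $a$. Then $x'=(y_a,x_{-a})$ agrees with $y$ on $N[a]$. So $\mathbf X(x')\in F_a$, contradicting the second condition for $x$. Every translate of $\mathcal C$ has the same property.

**An index code.** Take

$$Q=\Big\lceil4e^{n(\kappa+\eta)}\Big(1+\sum_a\log q_a\Big)\Big\rceil$$

independent uniform translates of $\mathcal C$. The expected number of uncovered points is at most $e^{-1}$, so some $Q$ translates cover $\prod_a\mathbb Z_{q_a}$. Broadcasting the index of a translate containing $x$ is an index code. By the definition of capacity,

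$$n\Big(\sum_a\pi_at_a-2\eta\Big)\le\sum_a\pi_a\log q_a\le\mathrm{Cap}\cdot\log Q\le\mathrm{Cap}\cdot\big(n(\kappa+\eta)+O(\log n)\big).$$

Divide by $n$, let $n\to\infty$, and then let $\eta\to0$. ∎

### A.4 Proofs for Proposition 2.1 and Example 4.2

**Proof of Proposition 2.1.** Suppose $I$ contains no directed cycle, and fix the messages outside $I$. The messages in $I$ can be decoded from $\phi(x)$ in topological order. Hence $\prod_{a\in I}q_a\le Q$, which is the first claim.

Singletons are cliques, so $\omega\ge1/K$. Giving each member of a clique one bit and broadcasting the parity shows $\mathrm{Cap}\ge\omega$.

For the degree bound we use the Caro–Wei random ordering argument. Give each $b$ an independent exponential time of rate $\pi_b$. Let $I$ contain those $b$ that are earlier than all their out-neighbors. This set contains no directed cycle, and $\mathbb P(b\in I)\ge\pi_b/\deg$. Taking expectations in $\sum_{b\in I}R_b\le1$ gives $\sum_b\pi_bR_b\le\deg$. ∎

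**Cliques in Example 4.2.** Draw the $v_a$ independently and uniformly from the $2^{4k}$ vectors of odd weight. The differences of the vectors in a clique span a subspace $L$ with $L\subseteq L^\perp$, so $\dim L\le2k$. Every clique therefore lies in an affine subspace of dimension $2k$.

There are at most $2^{(4k+1)(2k+1)}\le2^{15k^2}$ such subspaces. Each contains a given $v_a$ with probability at most $K^{-2}$. The probability that one of them contains $v_a$ for $s=15k+1$ different indices $a$ is at most $2^{15k^2}K^sK^{-2s}<1$. Some choice of vectors thus has $\omega\le15k/K$.

**The lower bound in Example 4.2.** Let $D=\lfloor p/(50k^2)\rfloor$. If $D=0$, use (3). Otherwise, take $7kD$ parallel copies of the linear code and set every $D_a=D$. Condition (2) holds because

$$8\binom{D+d_a}{d_a}e^{2D}\le8(Ke^2)^D\le2^{7kD}=q_a .$$

The broadcast alphabet has size $Q\le2^{35k^2D}\le e^{p/2}$. Lemma A.1 gives $\mathbb P(\Delta>\gamma D/8)\ge e^{-p/2}/4>\delta$. Together with (3), this proves $B_{m,\delta}\ge c\gamma(1+p/k^2)$. ∎
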